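# The Communication Cost of Collective Tracking Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constrained linear subsystems can commit to tracking a common reference without pooling their models if they use linear policies. This paper determines how much they must communicate to do better. We consider decoupled, disturbance-free subsystems with scalar outputs bounded by one, a box reference set over $N$ steps, and a fixed positive tolerance. Securing a fraction $\rho\le 1-1/N$ of the largest bid allowed by causal nonlinear policies takes $2^{Nc(\rho)}$ bits in the worst case, up to factors polynomial in the horizon, the number of subsystems and the inverse tolerance. Here $c(\rho)$ is the capacity of the binary symmetric channel with crossover probability $(1-\rho)/2$. The upper bound is attained by a deterministic price-based protocol. The lower bound allows randomization and unlimited computation, and uses $N^2$ subsystems with no limit on their number of constraints. For tolerance $1/N$, two subsystems already need a number of bits exponential in $\rho^2N$. Hence the guarantee $1/\sqrt N$ of linear policies under symmetric constraints can be improved by at most a factor $O(\sqrt{\log N})$ with polynomial communication. With a battery reference set, a tolerance proportional to the bid and possibly asymmetric constraints, securing any positive fraction takes exponential communication.

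**Index Terms**—tracking commitment, distributed optimization, communication complexity, linear policies, ancillary services

## I. INTRODUCTION

Frequency reserves are often offered by fleets of loads and storage units that belong to different owners. Before it can bid, such a fleet must find out how large a set of reference signals its members can follow together. The answer depends on every member's dynamics and constraints, which may be too large or too sensitive to send to an aggregator.

Bitlislioğlu, Gorecki and Jones [1] formalize this task as *collective tracking commitment*. With linear policies and linear modifiers of the reference set, they obtain a convex program that separates across subsystems. For a scalar reference over $N$ steps and box-shaped sets, the subsystems need to agree on only $O(N^2)$ coupling variables [1, Sec. IV-E]. Nonlinear policies can support larger bids, and [1, Sec. IV-B] leaves their evaluation open. We ask how much of this additional capacity *any* distributed method can recover with a given amount of communication.

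Related methods optimize over parameterized uncertainty sets [2], exchange forecast sets between neighbors [3], or aggregate flexibility through zonotopes [4]. Each fixes a message format in advance. Two-stage adjustable robust programs are NP-hard [5], and affine policies can lose a factor of about the square root of the uncertainty dimension [6]. These results concern computation or a particular policy class. They leave open whether computationally powerful subsystems could reach a nearly optimal bid with short messages.

Communication bounds for convex and linear programs are given in [7], [8]. The bounds for linear programs are polynomial in the number of variables, whereas a nonlinear causal policy has exponentially many. Closest in spirit to our work are the exponential lower bounds for combinatorial auctions of Nisan [9] and Nisan and Segal [10]. As in [9], we combine multiparty set disjointness with a random combinatorial construction. In our setting the resources are convex and the allocation must be made causally.

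The paper makes three contributions. First, for the box set and a fixed tolerance, we determine the communication cost for fleets of $N^2$ subsystems up to polynomial factors (Theorems 1 and 3). Second, for tolerance $1/N$, we show that the best fraction attainable with polynomial communication has order $\sqrt{\log N/N}$, already for two subsystems and for both reference sets in the case study of [1] (Theorem 2 and Corollary 2). Finally, we show that no positive fraction is attainable with subexponential communication when the battery set is combined with a proportional tolerance and asymmetric constraints are allowed (Theorem 4). No complexity-theoretic assumption is used.

Several tools are classical. Lemma 1 adapts the random coding argument for list decoding [11]. The sampling in Lemma 6 follows the idea behind the reverse Shannon theorem [12], and the same exponent governs random subpolytopes of the cube [13]. Prices are updated by multiplicative weights [14], which were used for distributed optimization in [15].

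Section II sets up the model. Section III proves the lower bounds, and Section IV constructs the matching protocol. Section V applies the results to linear policies, battery sets and proportional tolerances.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $\Sigma=\{-1,1\}^N$, with $N\ge2$. Time runs from $0$ to $N-1$. The entrywise product is $\odot$. For a matrix, $\|\cdot\|_\infty$ is the induced norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. PROBLEM FORMULATION

### A. Collective tracking

A *fleet* consists of $n$ subsystems
$$x^j_{t+1}=A^jx^j_t+B^ju^j_t,\qquad y^j_t=C^jx^j_t+D^ju^j_t\in\mathbb R \tag{1}$$
with given initial states and compact polytopic constraint sets $X^j,U^j$. An input sequence is *feasible* if $u^j_t\in U^j$ and $x^j_{t+1}\in X^j$ for all $t$. We measure signals from a fixed feasible baseline and normalize the largest power rating.

**Assumption 1.** *For each subsystem, the zero input sequence is feasible and produces zero output, and every feasible input sequence produces an output in $[-1,1]^N$.*

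The output sequence is then a linear function of the input sequence. A fleet is *symmetric* if each set of feasible input sequences is symmetric about the origin.

We use the box and battery sets of [1, Sec. V], with the battery initially half full:
$$\mathcal R_{\rm box}=[-1,1]^N,\qquad \mathcal R_{\rm batt}=\Big\{r\in\mathcal R_{\rm box}:\ \Big|\sum_{s\le t}r_s\Big|\le\bar s\ \ \forall t\Big\},\quad \bar s\ge1 .$$
A policy maps a reference to an input sequence. It is *causal* if its value at time $t$ depends only on $r_0,\dots,r_t$.

**Definition 1.** *Given a reference set $\mathcal R$ and a tolerance $\varepsilon\in(0,1]$, a bid $\lambda\ge0$ is admissible if there are causal policies that are feasible for every $r\in\mathcal R$ and whose outputs satisfy*
$$\Big\|\sum_{j=1}^n y^j(r)-\lambda r\Big\|_\infty\le\varepsilon\qquad\forall r\in\mathcal R. \tag{2}$$
*The supremum of the admissible bids is denoted by $\lambda^*$.*

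Multiplying all policies by a number in $[0,1]$ preserves feasibility, so every bid below $\lambda^*$ is admissible.

### B. Commitment protocols

The data $N,n,\varepsilon,\mathcal R$ are public, and each subsystem knows only its own model. The subsystems take turns broadcasting bits. A message may depend on the sender's model, on earlier messages and on private random bits. Local computation is free. The *cost* is the worst-case total number of bits, counted as at least one.

**Definition 2.** *For $\rho\in(0,1]$, a $\rho$-protocol is one whose transcript determines a number $\lambda$ that, for every fleet, satisfies $\rho\lambda^*\le\lambda\le\lambda^*$ with probability at least $2/3$.*

This model includes finite-precision dual decomposition, consensus methods and the exchange of flexibility sets. Our lower bounds use the following known result.

**Fact 1** ([16]; see [17] for $n=2$). *Suppose that $n\ge2$ players hold sets $\mathcal S_1,\dots,\mathcal S_n\subseteq[m]$. The sets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Every randomized broadcast protocol that distinguishes the two cases with probability at least $2/3$ has cost $\Omega(m/n)$.*

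Let $h$ be the binary entropy in bits, and put
$$c(\rho)=1-h\Big(\frac{1-\rho}2\Big).$$
The power series of $c$ gives $\rho^2/2\le c(\rho)\le\rho^2$. For $a,b\in[0,1/2]$ and $d=|a-b|$, we have $|h(a)-h(b)|\le h(d)\le d\log_2(e/d)$. Therefore
$$2^{Nc(\rho)}\le 2N^2\,2^{Nc(\rho')}\qquad\text{if }\rho,\rho'\in[0,1],\ |\rho-\rho'|\le4/N. \tag{3}$$

## III. LOWER BOUNDS ON COMMUNICATION

We give each subsystem a private list of signal patterns that it can follow only at reduced amplitude. A pattern that appears on every list limits the whole fleet. If the lists are disjoint, few subsystems are affected by any one reference, and the others can take over.

### A. Filters that are rarely excited together

Given impulse responses $p^1,\dots,p^m\in\Sigma$, define the seminorms
$$\psi_i(v)=\max_{0\le a\le t<N}\Big|\sum_{s=0}^{a}p^i_{t-s}v_s\Big|\ \le\ \|v\|_1 .$$
Thus $\psi_i(v)$ is the peak response of filter $i$ to all truncations of $v$.

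**Lemma 1.** *Let $\tau\in(0,1)$, let $q\ge2$ be an integer, and let*
$$1\le m\le 2^{Nc(\tau)}(q+1)^{-N/q}(N+1)^{-2}. \tag{4}$$
*There are $p^1,\dots,p^m\in\Sigma$ such that, for every $v\in[-1,1]^N$, fewer than $q$ indices satisfy $\psi_i(v)>(\tau+1/q)N$.*

This lemma and the other two probabilistic lemmas are proved in Appendix B.

### B. A family of hard fleets

Take these filters, and set $n=q^2$ and $\theta=(\tau+1/q)N+1$. For $\mathcal S_j\subseteq[m]$, let subsystem $j$ be the shift register
$$x_0=0,\qquad x_{t+1}=(u_t,u_{t-1},\dots,u_{t-N+1}),\qquad y_t=u_t\in[-1,1],$$
where inputs at negative times are zero. Its state constraint is
$$X^j=\{x\in[-1,1]^N:\ |(p^i)^\top x|\le\theta\ \ \forall i\in\mathcal S_j\}. \tag{5}$$
This fleet is symmetric and satisfies Assumption 1.

**Lemma 2.** *Let $\mathcal R=\mathcal R_{\rm box}$. If the sets $\mathcal S_j$ have a common element, then $\lambda^*\le n\theta/N+\varepsilon$. If they are pairwise disjoint, then $\lambda^*\ge n-q$.*

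*Proof.* Let $i$ be a common element and take $r_s=p^i_{N-1-s}$. Then $r^\top y^j=(p^i)^\top x^j_N\le\theta$ for every $j$. On the other hand, (2) gives $\sum_jr^\top y^j\ge N(\lambda-\varepsilon)$. This proves the first claim.

Now let the sets be disjoint. We define sets $J_t$ of active subsystems, starting from $J_0=[n]$. At time $t$, each member of $J_t$ applies
$$v_t=(n-q)r_t/|J_t|$$
and the others apply zero. With $v^t=(v_0,\dots,v_t,0,\dots,0)$ and $v^{-1}=0$, put
$$J_{t+1}=\{j:\ \psi_i(v^t)\le\theta-1\ \ \forall i\in\mathcal S_j\}.$$
Since $\psi_i(v^t)$ is nondecreasing in $t$, we have $J_{t+1}\subseteq J_t$.

We claim that $|J_t|>n-q$ for all $t$. If this holds up to time $t$, then $v^t\in[-1,1]^N$. By Lemma 1, fewer than $q$ indices have $\psi_i(v^t)>\theta-1$. Each belongs to at most one $\mathcal S_j$, so the claim holds at time $t+1$.

The policies are therefore well defined and respect the input bounds. They are causal, and their outputs sum to $(n-q)r$. If $t_j\le N-1$ is the last time at which $j$ is active, its input sequence is $v^{t_j}$. For $i\in\mathcal S_j$ and every $t$,
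$$|(p^i)^\top x^j_{t+1}|\le\psi_i(v^{t_j})\le\psi_i(v^{t_j-1})+1\le\theta .$$
Thus (5) holds. ∎

**Theorem 1.** *Let $\mathcal R=\mathcal R_{\rm box}$ and $\varepsilon,\rho\in(0,1]$.*

*(a) For $n=N^2$, every $\rho$-protocol has cost $\Omega(N^{-7}2^{Nc(\rho)})$.*

*(b) For fixed $\rho$ and $\gamma>0$, there is an $n$ independent of $N$ such that, for all sufficiently large $N$, every $\rho$-protocol has cost at least $2^{N(c(\rho)-\gamma)}$.*

*Both bounds hold even if the protocol need only work on symmetric fleets of shift registers of order $N$.*

*Proof.* Let $2\le q\le N$ with $\tau=\rho-4/q>0$, and let $m$ satisfy (4). Given an instance of Fact 1, each player builds subsystem (5) without communication. The players then run the protocol.

If the sets share an element, Lemma 2, together with $1/N\le1/q$ and $\varepsilon<n/q$, gives
$$\lambda^*<n(\tau+3/q)=n(\rho-1/q)\le\rho(n-q).$$
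If they are disjoint, a correct output is at least $\rho(n-q)$. Comparing the output with this threshold distinguishes the two cases, so the cost is $\Omega(m/q^2)$.

For (a), take $q=N$. By (3), we may choose
$$m=\Big\lfloor\frac{2^{Nc(\rho)}}{2N^2(N+1)^3}\Big\rfloor .$$
If $m=0$ or $\rho\le4/N$, then $N^{-7}2^{Nc(\rho)}$ is bounded and the claim is trivial.

For (b), keep $q$ fixed and take $m$ maximal in (4). The exponent per time step tends to $c(\rho-4/q)-\log_2(q+1)/q$, which exceeds $c(\rho)-\gamma$ for large $q$. ∎

**Remark 1.** An exponential lower bound requires exponentially large models, since the subsystems could otherwise broadcast them. The proof also applies to every smaller $m$ in (4), and gives $\Omega(m/n)$ bits. In that range, no protocol beats broadcasting the lists by more than a factor polynomial in $n$.

### C. Two subsystems

With only two subsystems, both may be affected by the same reference. We instead let them correct each other's filter outputs in the last part of the horizon.

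**Lemma 3.** *Let $M\ge1$ be an integer, $\tau\in(0,1]$ and $1\le m\le\frac12e^{\tau^2M/8}$. There are $P,Q\in\{-1,1\}^{m\times M}$ such that*
$$\tfrac1MP[-1,1]^M\subseteq\mathbb B+[-\tau,\tau]^m,\qquad \tfrac12\mathbb B\subseteq\tfrac1MQ[-1,1]^M+[-\tau,\tau]^m, \tag{6}$$
*where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^m$.*

For a sequence $y$ of length at least $3M$, write $y'=(y_0,y_2,\dots,y_{2M-2})$ and $y''=(y_{2M},\dots,y_{3M-1})$. Define
$$\ell(y)=\tfrac1M\big(\tau^{-1}Py'-Qy''\big)\in\mathbb R^m .$$
The reference $r^i=(P_{i1},-P_{i1},\dots,P_{iM},-P_{iM},0,\dots,0)$ lies in the battery set, and for every sequence $e$,
$$\ell_i(r^i)=\tau^{-1},\qquad|\ell_i(e)|\le(\tau^{-1}+1)\|e\|_\infty. \tag{7}$$

**Lemma 4.** *Let $N\ge3M$, and let $\mathcal S_1,\mathcal S_2\subseteq[m]$ be disjoint. There are causal maps $y^1,y^2:[-1,1]^N\to[-1,1]^N$ such that $y^1(r)+y^2(r)=\tau r/4$ and $|\ell_i(y^j(r))|\le\tau$ for all $i\in\mathcal S_j$.*

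*Proof.* By the first inclusion in (6), write $Pr'/M=\xi+a$ with $\|\xi\|_2\le1$ and $\|a\|_\infty\le\tau$. Let $\bar\xi$ agree with $\xi$ on $\mathcal S_1$ and vanish elsewhere. By the second inclusion,
$$\bar\xi/4=Qz/M+b,\qquad\|z\|_\infty\le\tfrac12,\quad\|b\|_\infty\le\tfrac\tau2 .$$
These choices depend only on $r'$, which is known before time $2M$. Let $y^2$ equal $-z$ at times $2M,\dots,3M-1$ and zero elsewhere, and put $y^1=\tau r/4-y^2$. Both maps are causal and bounded by $3/4$. Moreover,
$$\ell(y^2)=\frac{\bar\xi}4-b,\qquad\ell(y^1)=\frac{\xi-\bar\xi}4+\frac a4-\frac{\tau Qr''}{4M}+b .$$
The first vector is bounded by $\tau/2$ on $\mathcal S_2$. The second is bounded by $\tau/4+\tau/4+\tau/2$ on $\mathcal S_1$. ∎

**Theorem 2.** *Let $n\ge2$, $\varepsilon\le1/N$, and $\mathcal R\in\{\mathcal R_{\rm box},\mathcal R_{\rm batt}\}$. Every $\rho$-protocol has cost $\Omega(e^{\rho^2N/7000})$, even if it need only work on symmetric fleets.*

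*Proof.* We may take $n=2$, since further subsystems can be given zero output. Put
$$\tau=\rho/17,\qquad M=\lfloor N/3\rfloor,\qquad m=\big\lfloor\tfrac12e^{\tau^2M/8}\big\rfloor .$$
The claim is trivial if $m=0$. Otherwise $\tau^2\ge8\ln2/M>\varepsilon$. By Appendix A, player $j$ can build a subsystem whose input equals its output and whose feasible sequences are
$$\{y\in[-1,1]^N:\ |\ell_i(y)|\le\tau\ \ \forall i\in\mathcal S_j\}.$$

For disjoint sets, Lemma 4 gives $\lambda^*\ge\tau/4$. For a common element $i$, apply $\ell_i$ to the total output at the reference $r^i$. By (2) and (7),
$$\lambda^*\le2\tau^2+(1+\tau)\varepsilon\le4\tau^2<\rho\tau/4 .$$
The protocol thus distinguishes the two cases, and Fact 1 gives cost $\Omega(m)$. The stated bound follows from $8\cdot3\cdot17^2<7000$. ∎

## IV. A MATCHING PROTOCOL

If the reference were known in advance, it would suffice to check a set of scenarios whose convex hull contains $\rho\mathcal R_{\rm box}$. Interpolating between such scenarios need not be causal. We therefore let each subsystem keep a complete causal policy privately, and transmit only a short description of its smoothed output.

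Throughout this section,
$$\mathcal R=L\mathcal R_{\rm box},\qquad L\text{ invertible and lower triangular},\quad\tfrac12\le\|L\|_\infty\le1. \tag{8}$$
Such an $L$ is a causal linear modifier in the sense of [1], and a policy is causal in $r$ exactly when it is causal in $L^{-1}r$. Assumption 1 shows that the bid $\varepsilon$ is admissible and that $\lambda^*\le4n$.

### A. Smoothing of causal policies

Let $\mathcal P^j$ be the set of output maps $\Sigma\to[-1,1]^N$ produced by causal policies of subsystem $j$ that are feasible on $\Sigma$. This is a nonempty polytope known to subsystem $j$.

Fix an integer $0\le k\le N/2$. Let $Z\subseteq\Sigma$ consist of the vectors with exactly $k$ negative entries, and let $\zeta$ be uniform on $Z$. Define
$$(Ty)(\sigma)=\mathbb E\,y(\sigma\odot\zeta),\qquad\beta=\mathbb E\,\zeta_t=1-\frac{2k}N,\qquad\Gamma=\frac{2^N}{\binom Nk}.$$
For a trial bid $\lambda$, consider the condition
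$$\Big\|\sum_j(Ty^j)(\sigma)-\beta\lambda L\sigma\Big\|_\infty\le\varepsilon'\qquad\forall\sigma\in\Sigma. \tag{9}$$

**Lemma 5.** *If $\lambda$ is admissible, then (9) holds with $\varepsilon'=\varepsilon$ for some $y^j\in\mathcal P^j$. Conversely, if $y^j\in\mathcal P^j$ satisfy (9) with $\varepsilon'\ge\varepsilon$, then $\beta\lambda\varepsilon/\varepsilon'$ is admissible, and each subsystem can construct its policy from its own $y^j$.*

*Proof.* For the first claim, evaluate (2) at $r=L(\sigma\odot\zeta)$ and take expectations.

For the converse, let $u^j$ be a causal feasible policy on $\Sigma$ with output $y^j$. Given $r\in\mathcal R$, let $\tilde\sigma\in\Sigma$ have independent entries and mean $L^{-1}r$, independently of $\zeta$. Set
$$\pi^j(r)=(\varepsilon/\varepsilon')\,\mathbb E\,u^j(\tilde\sigma\odot\zeta).$$
This is a convex combination of feasible sequences, including zero, and hence is feasible. It is causal because the law of the first $t+1$ entries of $\tilde\sigma\odot\zeta$ depends only on $r_0,\dots,r_t$. Averaging (9) over $\tilde\sigma$ and multiplying by $\varepsilon/\varepsilon'$ gives (2). ∎

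### B. Short descriptions of smoothed outputs

**Lemma 6.** *Let $\omega\in(0,1]$ and $K=\lceil8\Gamma N/\omega^2\rceil$. For every $y:\Sigma\to[-1,1]^N$ there are pairs $(\sigma^a,b^a)\in\Sigma^2$, $a\in[K]$, such that*
$$\Big\|(Ty)(\sigma)-\frac\Gamma K\sum_{a:\ \sigma^a\odot\sigma\in Z}b^a\Big\|_\infty\le\omega\qquad\forall\sigma\in\Sigma .$$

A message of $2NK$ bits therefore specifies $Ty$ to accuracy $\omega$ at all $2^N$ references.

### C. Price updates

Index the inequalities in (9) by $\kappa=(\sigma,t,s)$ with $s\in\{-1,1\}$. There are $2N2^N<e^{2N}$ of them. Their left-hand sides are
$$g_\kappa(y^1,\dots,y^n)=s\Big(\sum_j(Ty^j)(\sigma)-\beta\lambda L\sigma\Big)_t .$$
Fix $\lambda\in[0,4n]$ and $\eta\in(0,1]$. Put $G=6n$, $\alpha=\eta/G^2$ and $R=\lceil4NG^2/\eta^2\rceil$. Starting from the uniform probability vector $w^1$, the fleet repeats three steps for $l=1,\dots,R$.

1. Each subsystem chooses $y^{j,l}\in\mathcal P^j$ to minimize its own term in the separable function $\langle w^l,g\rangle$. Let $g^l=g(y^{1,l},\dots,y^{n,l})$.
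2. Each subsystem broadcasts $Ty^{j,l}$ to accuracy $\omega=\eta/n$, using Lemma 6. Everyone then knows a vector $\hat g^l$ with $\|\hat g^l-g^l\|_\infty\le\eta$.
3. Everyone computes the probability vector $w^{l+1}_\kappa\propto w^l_\kappa\exp(\alpha\hat g^l_\kappa)$.

The trial bid is *accepted* if $\max_\kappa R^{-1}\sum_l\hat g^l_\kappa\le\varepsilon+2\eta$. The prices $w^l$ are determined by the transcript and are never transmitted.

**Lemma 7.** *Every admissible trial bid is accepted. If $\lambda$ is accepted, then $\beta\lambda\varepsilon/(\varepsilon+3\eta)$ is admissible.*

*Proof.* We have $\|\hat g^l\|_\infty\le n+4n+\eta\le G$. By Hoeffding's lemma,
$$\ln\sum_\kappa w^l_\kappa e^{\alpha\hat g^l_\kappa}\le\alpha\langle w^l,\hat g^l\rangle+\alpha^2G^2/2 .$$
The left-hand sides sum to $\ln\sum_\kappa w^1_\kappa\exp(\alpha\sum_l\hat g^l_\kappa)$. Since $w^1_\kappa\ge e^{-2N}$,
$$\max_\kappa\frac1R\sum_l\hat g^l_\kappa-\frac1R\sum_l\langle w^l,\hat g^l\rangle\le\frac{2N}{\alpha R}+\frac{\alpha G^2}2\le\eta. \tag{10}$$

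If $\lambda$ is admissible, Lemma 5 and Step 1 give $\langle w^l,g^l\rangle\le\varepsilon$. Hence $\langle w^l,\hat g^l\rangle\le\varepsilon+\eta$, and (10) implies acceptance.

If $\lambda$ is accepted, then, since $g$ is affine, the averages $R^{-1}\sum_ly^{j,l}\in\mathcal P^j$ satisfy (9) with $\varepsilon'=\varepsilon+3\eta$. Lemma 5 completes the proof. ∎

**Theorem 3.** *Let $\mathcal R$ have the form (8), and let $0<\rho\le1-1/N$. There is a deterministic $\rho$-protocol of cost*
$$(nN/\varepsilon)^{O(1)}\,2^{Nc(\rho)} .$$
*It uses $(nN/\varepsilon)^{O(1)}$ rounds and leaves each subsystem with a causal policy that implements the bid without further communication.*

*Proof.* Take $k=\lfloor(N(1-\rho)-1)/2\rfloor\ge0$, so that $\rho+1/N\le\beta<\rho+3/N$. Put $\gamma=1/(2N)$ and $\eta=\gamma\varepsilon/3$. Test all bids $\varepsilon(1+\gamma)^i\le4n$ with $i=0,1,\dots$, and let $\bar\lambda$ be the largest one accepted.

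Some admissible trial bid is at least $\lambda^*/(1+\gamma)$, so by Lemma 7 the same is true of $\bar\lambda$. The bid $\beta\bar\lambda/(1+\gamma)$ is admissible by the same lemma, and
$$\frac{\beta\bar\lambda}{1+\gamma}\ge\frac{\beta\lambda^*}{(1+\gamma)^2}\ge(\beta-2\gamma)\lambda^*\ge\rho\lambda^* .$$
Lemma 5 supplies the local policies.

There are $O(N\log(4n/\varepsilon))$ trials, each with $R$ rounds of $n$ messages of $2NK$ bits. Both $R$ and $K/\Gamma$ are polynomially bounded in $nN/\varepsilon$. Finally, $\binom Nk\ge2^{Nh(k/N)}/(N+1)$ and (3) give
$$\Gamma\le(N+1)2^{Nc(\beta)}\le2N^2(N+1)2^{Nc(\rho)} .\qquad∎$$

For $L=I$ and $n=N^2$, Theorems 1 and 3 agree up to a factor polynomial in $N/\varepsilon$.

## V. APPLICATIONS

### A. Battery sets and linear policies

The battery set is within a constant factor of a set of the form (8). Define $r=Lv$ by
$$s_0=0,\qquad s_{t+1}=(1-1/\bar s)s_t+v_t/2,\qquad r_t=s_{t+1}-s_t .$$
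This $L$ is lower triangular with diagonal $1/2$. If $\|v\|_\infty\le1$, then $|s_t|\le\bar s/2$ and $|r_t|\le1$. Conversely, $v_t=2r_t+2s_t/\bar s$ is bounded by $4$ on the battery set. Hence
$$L\mathcal R_{\rm box}\subseteq\mathcal R_{\rm batt}\subseteq4L\mathcal R_{\rm box}. \tag{11}$$
Applying Theorem 3 with fraction $4\rho$ and dividing the bid by four gives the following counterpart to Theorem 2.

**Corollary 1.** *For $\mathcal R_{\rm batt}$ and $\rho\le1/8$, there is a deterministic $\rho$-protocol of cost $(nN/\varepsilon)^{O(1)}2^{16\rho^2N}$.*

We can now compare linear policies with all distributed methods of polynomial cost. Part (a) below is the standard Rademacher projection argument, included for this comparison.

**Corollary 2.** *Let $\varepsilon=1/N$, $2\le n\le N^2$, and $\mathcal R\in\{\mathcal R_{\rm box},\mathcal R_{\rm batt}\}$.*

*(a) If the fleet is symmetric and $\lambda$ is admissible, then causal linear policies implement the bid $\lambda/\sqrt N$ for the box, and $\lambda/(4\sqrt N)$ for the battery.*

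*(b) Every $\rho$-protocol of cost at most $N^d$, $d\ge1$, has $\rho=O(\sqrt{d\log N/N})$, even if it need only work on symmetric fleets.*

*(c) For large $N$, the fraction $\rho=\sqrt{\log N/N}$ is attained on all fleets at cost $N^{O(1)}$.*

*Proof.* By (11), it suffices to prove (a) with factor $1/\sqrt N$ for sets of the form (8). Let $\pi^j$ implement $\lambda$, let $\sigma$ be uniform on $\Sigma$, and define
$$\pi^j_{\rm lin}(r)=N^{-1/2}\,\mathbb E\big[(\sigma^\top L^{-1}r)\,\pi^j(L\sigma)\big].$$
This linear policy is causal because $\mathbb E[\sigma_s\pi^j_t(L\sigma)]=0$ for $s>t$. For $v\in[-1,1]^N$ we have $\mathbb E|\sigma^\top v|\le\sqrt N$, so the policy is feasible by symmetry and convexity. The same estimate, with $\mathbb E[(\sigma^\top v)L\sigma]=Lv$, shows that the total output is within $\varepsilon$ of $\lambda r/\sqrt N$.

Part (b) follows from Theorem 2, and part (c) from Theorem 3 and Corollary 1. ∎

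### B. A tolerance proportional to the bid

The case study in [1] allows a tracking error of 10% of the bid. In this subsection, we replace $\varepsilon$ in (2) by $\delta\lambda$, for a fixed $\delta\in(0,1)$. Lowering the bid now also tightens the tolerance, and the tradeoff of Corollary 1 disappears.

**Theorem 4.** *Let $n=2$, $\mathcal R=\mathcal R_{\rm batt}$, and $N\ge W=\lceil2\bar s/\delta\rceil$. On fleets that need not be symmetric, every protocol that distinguishes $\lambda^*=0$ from $\lambda^*\ge(1-\delta)/68$ with probability at least $2/3$ has cost*
$$\Omega\big(e^{(1-\delta)^2(N-W)/7000}\big).$$
*In particular, this bound holds for every $\rho$-protocol, however small $\rho>0$ is.*

*Proof.* Put $\tau=(1-\delta)/17$, $M=\lfloor(N-W)/3\rfloor$ and $m=\lfloor\frac12e^{\tau^2M/8}\rfloor$. We may assume $m\ge1$. Write $\tilde y=(y_W,\dots,y_{N-1})$. Using Appendix A, let the feasible sequences of subsystem $j$ be those $y\in[-1,1]^N$ with
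$$|\ell_i(\tilde y)|\le\frac{16(1-\delta)}{\delta W}\sum_{t<W}y_t\qquad\forall i\in\mathcal S_j. \tag{12}$$

Suppose that $i\in\mathcal S_1\cap\mathcal S_2$ and that $\lambda$ is admissible. The total output $y=y^1+y^2$ then also satisfies the $i$th inequality in (12). Take the reference consisting of $W$ zeros followed by $r^i$. The right-hand side is at most $16(1-\delta)\lambda$. By (7), the left-hand side is at least
$$\lambda/\tau-(1/\tau+1)\delta\lambda=(17-\delta)\lambda .$$
Hence $\lambda=0$.

Suppose instead that the sets are disjoint, and let $\lambda=\tau/4$. For $t<W$, each subsystem outputs $\lambda(r_t+\delta)/2$. The tracking error is $\delta\lambda$, and the battery constraint gives
$$\sum_{t<W}y^j_t\ge\lambda(\delta W-\bar s)/2\ge\lambda\delta W/4 .$$
The right-hand side of (12) is therefore at least $(1-\delta)\tau$. From time $W$ onward, apply the maps of Lemma 4 to $\tilde r$, multiplied by $1-\delta$. They satisfy (12) and sum to $(1-\delta)\lambda\tilde r$, so the error remains at most $\delta\lambda$. Thus $\lambda^*\ge(1-\delta)/68$.

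Fact 1 now gives cost $\Omega(m)$. ∎

## VI. CONCLUSION

For box references, a fixed tolerance and sufficiently large fleets, the communication exponent of collective tracking commitment is the capacity of a binary symmetric channel. For symmetric fleets with tolerance $1/N$, the worst-case guarantee of the linear policies of [1] is within a factor $O(\sqrt{\log N})$ of the best attainable with polynomial communication.

These are worst-case results about large models, and they do not exclude better bids for small or structured ones. The constants in Theorems 2 and 4 have not been optimized. The exact exponents for two subsystems and for the battery set remain open, as does a matching upper bound for zero tolerance.

## APPENDIX A
## REALIZATION OF POLYTOPIC TRAJECTORY CONSTRAINTS

Let $\mathcal Y\subseteq[-1,1]^N$ be a polytope containing zero. Take $y_t=u_t\in[-1,1]$, and let the state consist of two shift registers of length $N$. The first, $\xi$, starts at zero and stores the inputs. The second, $\chi$, starts with all entries equal to one and is fed zeros. Its last entry $\chi_{\rm last}$ is one before time $N$ and zero at time $N$.

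At time $N$, the register $\xi$ holds the reversed input sequence, so $y\in\mathcal Y$ can be written as $F\xi\le f$, with $f\ge0$. Set
$$X=\{(\xi,\chi)\in[-1,1]^N\times[0,1]^N:\ F\xi\le f+\|F\|_\infty\,\chi_{\rm last}\mathbf 1\}.$$
The last constraint is redundant before time $N$. This time-invariant system satisfies Assumption 1, and its set of feasible input sequences is exactly $\mathcal Y$.

## APPENDIX B
## PROOFS OF THE PROBABILISTIC LEMMAS

*Proof of Lemma 1.* Choose the $p^i$ independently and uniformly from $\Sigma$. For $z\in[-1,1]^N$, Chernoff's bound gives
$$\Pr[(p^i)^\top z>\tau N]\le\inf_{b>0}e^{-b\tau N}(\cosh b)^N=2^{-Nc(\tau)} .$$
For fixed $v\in[-1,1]^N$, the quantity $\psi_i(v)$ is a maximum of $N(N+1)$ such linear forms, counting both signs. By (4), the probability that at least $q$ indices have $\psi_i(v)>\tau N$ is at most
$$\big(mN(N+1)2^{-Nc(\tau)}\big)^q<(q+1)^{-N}.$$
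Some choice of filters therefore avoids this event at all $(q+1)^N$ points of the grid $\{-1,-1+2/q,\dots,1\}^N$. Every $v\in[-1,1]^N$ is within $\ell_1$-distance $N/q$ of a grid point, and $\psi_i$ is a seminorm bounded by $\|\cdot\|_1$. The claim follows. ∎

*Proof of Lemma 3.* Let $\phi_1,\dots,\phi_M$ be independent and uniform on $\{-1,1\}^m$, and set
$$\Delta(w)=\frac1M\sum_t|w^\top\phi_t|-\mathbb E|w^\top\phi_1| .$$
Let $\nu_t$ be further independent uniform signs. For either choice of sign, symmetrization and the contraction principle for the $1$-Lipschitz function $|\cdot|$ [18, Ch. 4] give
$$\mathbb E\sup_{\|w\|_1\le1}\pm\Delta(w)\le\frac2M\mathbb E\sup_{\|w\|_1\le1}\sum_t\nu_t|w^\top\phi_t|\le\frac2M\mathbb E\Big\|\sum_t\nu_t\phi_t\Big\|_\infty .$$
By the sub-Gaussian maximal inequality, the last term is at most $\sqrt{8\ln(2m)/M}\le\tau$. Khintchine's inequality [19] states that $\|w\|_2/\sqrt2\le\mathbb E|w^\top\phi_1|\le\|w\|_2$.

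Choose the columns of $P$ from a realization with $\sup\Delta\le\tau$, and those of $Q$ from one with $\sup(-\Delta)\le\tau$. Then, for all $w$,
$$\tfrac1M\|P^\top w\|_1\le\|w\|_2+\tau\|w\|_1,\qquad\tfrac12\|w\|_2\le\tfrac1M\|Q^\top w\|_1+\tau\|w\|_1 .$$
These are the inclusions (6), written in terms of support functions. ∎

*Proof of Lemma 6.* Draw the pairs independently, with $\sigma^a$ uniform on $\Sigma$ and $\mathbb E[b^a\mid\sigma^a]=y(\sigma^a)$. For fixed $\sigma$ and $t$, the variables
$$V_a=\Gamma\,\mathbf 1\{\sigma^a\odot\sigma\in Z\}\,b^a_t$$
have mean $(Ty)(\sigma)_t$ and second moment $\Gamma$, and satisfy $|V_a-\mathbb EV_a|\le2\Gamma$. By Bernstein's inequality, their average deviates from its mean by more than $\omega$ with probability at most
$$2\exp\Big(-\frac{K\omega^2}{2\Gamma+4\Gamma\omega/3}\Big)\le2e^{-2N}.$$
There are $N2^N$ pairs $(\sigma,t)$, and $2N2^Ne^{-2N}<1$. Some realization therefore meets all the bounds. ∎
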